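# On the Finite Termination of the Incremental Symmetric Rank-1 Quasi-Newton Method under Cyclic and Random Orders

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Unless it breaks down, the symmetric rank-1 (SR1) method minimizes a strictly convex quadratic in $d$ variables after at most $d$ updates. This paper asks what remains of that property in the incremental SR1 iteration, which updates one of $N$ summands at a time and underlies the cubic regularized algorithm ICuREG-SR1. We consider quadratic summands in exact arithmetic, with a common starting point, no skipping and no breakdown. For the cyclic order and $N\to\infty$, the worst-case number of passes is $dN^{1-o(1)}$ if $d/\log N\to\infty$, and $(1+o(1))(\log_2N)^{d-1}/(d-1)!$ if $d\ge2$ is fixed. Both lower bounds hold with Hessians arbitrarily close to the identity. For fixed $d$, the order $(\log N)^{d-1}$ already occurs in ridge regression. In contrast, independent uniform sampling needs at most $d(1+\ln N)$ passes in expectation. Finally, we prove multi-pass Q-superlinear convergence of cyclic ICuREG-SR1 for runs that converge to a nondegenerate critical point. This result assumes bounded matrices, inverses and cubic parameters, and that every update passes the denominator test and is performed.

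**INDEX TERMS** quasi-Newton method, symmetric rank-1, incremental optimization, finite termination, Tower of Hanoi, superlinear convergence.

## I. INTRODUCTION

Training a model on a large dataset often leads to the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where $N$ is so large that an iteration should evaluate only one individual function $f_i$. Quasi-Newton methods learn curvature from a step $s$ and a gradient difference $y$. The SR1 method does so through

$$B^+=B+\frac{rr^T}{r^Ts},\qquad r=y-Bs.\tag{2}$$

On a quadratic, (2) preserves all earlier secant equations. Consequently, if no breakdown occurs, the unit-step method finds the minimizer after at most $d$ updates [4], [5]. For general functions, [3] proves $(d+1)$-step Q-superlinear convergence under boundedness, positive definiteness and denominator conditions.

In [6], the BFGS update is made incremental by storing a quadratic model of each $f_i$ and refreshing the models cyclically. In [1], Chen, Lam and Chan combine this scheme with (2) and with the cubic regularization of Benson and Shanno [2], which gives ICuREG-SR1. Their multi-step convergence theorem concerns the non-incremental method, while the incremental one is studied experimentally. Explicit local superlinear rates were later obtained in [7] and [8] with greedy updates, which require Hessian information. Those analyses do not cover the secant update (2), whose directions are dictated by the iterates. Sensitivity to the order of the summands has also been observed for incremental gradient methods [9].

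We study the following question: *how many passes does incremental SR1 need to terminate on a sum of quadratics?* One might expect $d$ passes, since each matrix changes at most $d$ times. However, a function can be visited at a point where its model happens to be exact, and then it learns nothing. Counting updates gives only the bound $Nd$, and we know of no earlier improvement on it.

The answer is governed by a linear version of the multi-peg Tower of Hanoi, in which the passes are the disks and the index of the individual function is time. We use two ideas from the literature on that puzzle. The halving argument in *Lemma 2* is due to Szegedy [12] and Chen and Shen [13] (see also [14, Lemma 11]). The recursive layout of our examples follows Frame [10] and Stewart [11]. The main difficulty here is that an SR1 iterate cannot be placed freely: its moves depend on a matrix that every earlier move has altered.

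The paper establishes the following results. The first three concern quadratics with a common starting point, without skipping or breakdown.

- For the cyclic order, we give an explicit upper bound for all $N$ and $d$ (see *Theorem 1*). It is asymptotically exact for fixed $d$. When $d/\log N\to\infty$, the worst case is $dN^{1-o(1)}$ passes (see *Theorem 3*).
- For independent uniform sampling, $d(1+\ln N)$ passes suffice in expectation (see *Theorem 2*).
- For fixed $d\ge2$, the cyclic worst case is $\Theta((\log N)^{d-1})$ even in ridge regression (see *Theorem 4*). These examples also apply to ICuREG-SR1 if its skipping tolerance is small enough.
- For nonquadratic sums, the termination bound gives a period of Q-superlinear convergence for convergent runs, under boundedness and denominator conditions and without uniform linear independence (see *Theorem 5*).

Section II defines the method, and Section III proves the upper bounds. Section IV constructs the slow instances. Section V treats nonquadratic functions, Section VI gives a small example, and Section VII concludes.

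*Mathematical Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. For $\gamma\ge1$, $\mathcal G_\gamma$ is the set of symmetric matrices with $\gamma^{-1}I\preceq G\preceq\gamma I$. A superscript $+$ marks a value after an iteration. A quantity written $\Theta(\mu)$ lies between two positive constant multiples of $\mu$.

## II. ALGORITHM DEFINITION

### A. INCREMENTAL SR1 METHOD

For each $i$, the method stores a point $z_i$ and a symmetric matrix $B_i$. They define the model gradient

$$g_i(w)=\nabla f_i(z_i)+B_i(w-z_i).$$

The recursion (97)–(105) of [1] can then be written as follows.

**Algorithm 1** Incremental SR1

*Input:* $z_i=x_0$ and $B_i=B_i^0$ for $i=1,\dots,N$. For $k=1,2,\dots$:

1. Let $x=x_k$ be the zero of $\sum_jg_j$.
2. Select an index $i$. Set $s=x-z_i$ and $r=\nabla f_i(x)-\nabla f_i(z_i)-B_is$.
3. If $r\ne0$, replace $B_i$ by $B_i+rr^T/(r^Ts)$.
4. Replace $z_i$ by $x$.

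A *pass* consists of $N$ iterations. In the cyclic order, every pass selects $1,\dots,N$ in turn.

ICuREG-SR1 adds two safeguards. It skips the update when $|r^Ts|\le\epsilon_0\|r\|\|s\|$. When $r^Ts<0$, it either skips the update or adds $\frac{M_k}2\|s\|s$ to $r$. Until Section V, we study Algorithm 1 itself under two assumptions.

*Assumption 1:* $f_i(x)=\frac12x^TA_ix-b_i^Tx$, where each $A_i$ is symmetric and $\sum_iA_i$ is nonsingular. The critical point of $f$ is denoted by $x^*$.

*Assumption 2:* There is no breakdown. That is, $\sum_iB_i$ is always nonsingular, and $r\ne0$ implies $r^Ts\ne0$.

Put $E_i=A_i-B_i$. Suppose that $A_i,B_i^0\succ0$ and that each $A_i-B_i^0$ is positive or negative semidefinite. Then *Assumption 2* holds for every order. Indeed, $r=E_is\ne0$ forces $s^TE_is\ne0$, and the Cauchy–Schwarz inequality keeps $B_i$ between $B_i^0$ and $A_i$.

### B. THE SETS ON WHICH THE MODELS ARE EXACT

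Define the affine sets

$$K_i=\{w:g_i(w)=\nabla f_i(w)\}=z_i+\ker E_i.$$

Part (a) below is the classical hereditary property. Part (c) is what connects the method with the puzzle.

*Lemma 1:* Let *Assumptions 1* and *2* hold, with arbitrary initial points $z_i$. An iteration at $x$ with index $i$ has the following properties.

(a) $K_i^+\supseteq K_i\cup\{x\}$.

(b) If $x\in K_i$, then $x^+=x$.

(c) If $x\notin K_i$, then $x^+\notin K_i$.

*Proof:* We have $r=\nabla f_i(x)-g_i(x)=E_is$. If $x\in K_i$, then $r=0$ and $g_i$ is unchanged.

Otherwise, put $\ell(w)=r^T(w-z_i)=s^TE_i(w-z_i)$. This function vanishes on $K_i$, and $\ell(x)=r^Ts\ne0$. Substitution gives

$$g_i^+(w)=g_i(w)+r\,\frac{\ell(w)}{\ell(x)}.$$

Thus $g_i^+=g_i$ on $K_i$ and $g_i^+(x)=\nabla f_i(x)$, which proves (a). If $x^+$ were in $K_i$, it would also be a zero of the old sum $\sum_jg_j$. It would then equal $x$, a contradiction. ∎

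Call an iteration *active* if $x\notin K_i$, and call a pass active if it contains an active iteration. During an inactive cyclic pass, the iterate is constant and all $z_i$ become equal to it. It is therefore $x^*$, and it never changes again.

Let $T(N,d)$ be the largest number of active cyclic passes under *Assumptions 1* and *2*, with a common starting point. We may translate this point to $x_0=0$. Then $0\in K_i$ at all times, so

$$K_i=\ker E_i,\quad x=\Big(\sum_iB_i\Big)^{-1}\sum_ib_i,\quad r=E_ix,\quad r^Ts=x^TE_ix.\tag{3}$$

Each active iteration enlarges one subspace $K_i$, so $T(N,d)\le Nd$.

## III. TERMINATION RESULTS

### A. CYCLIC ORDER

A *tower array* of length $L$ consists of vectors $v_{p,j}$, with ordered rows $p$ and columns $0\le j\le L$. Some pairs $(p,j)$ with $j\ge1$ are marked, subject to two rules.

- If $(p,j)$ is unmarked, then $v_{p,j}=v_{p,j-1}$.
- If $(p,j)$ is marked, then neither $v_{p,j-1}$ nor $v_{p,j}$ lies in $\operatorname{span}\{v_{q,j-1}:q<p\}$.

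In the language of the puzzle, a disk can move only between positions outside the span of the smaller disks. Define

$$U(N,d)=\sum_{i=0}^{d-1}(d-i)\binom{\lceil\log_2N\rceil}{i}.\tag{4}$$

*Lemma 2:* A tower array of length $N$ in a $d$-dimensional space has at most $U(N,d)$ rows that contain a mark.

*Proof:* Let $\phi(L,d)$ be the largest number of such rows. It is nondecreasing in $L$. Also $\phi(L,0)=0$, and $\phi(1,d)\le d$ by linear independence. Deleting rows preserves both rules, so assume that every row contains a mark. No entry is then zero, because a zero entry would propagate through its row and forbid all marks.

Split an array of length $2L$ into halves. Let $X$ be the set of rows marked only in the first half, and $Y$ the set of rows marked only in the second. If both are empty, there are at most $\phi(L,d)$ rows.

Otherwise, suppose that the first row of $X\cup Y$ belongs to $Y$. In the other case, exchange the roles of the halves. That row equals a fixed vector $w\ne0$ throughout the first half. The rows of $X$, restricted to this half and reduced modulo $w$, form a tower array in dimension $d-1$. Every row outside $X$ is marked in the second half. Hence

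$$\phi(2L,d)\le\phi(L,d-1)+\phi(L,d).$$

Induction and Pascal's identity give (4). ∎

*Theorem 1:* We have $T(N,d)\le U(N,d)$. Under *Assumptions 1* and *2* with arbitrary initial points $z_i$, at most $U(N,d+1)-1$ cyclic passes are active.

*Proof:* Let $v_{p,j}=x_{(p-1)N+j+1}$, and mark $(p,j)$ when iteration $j$ of pass $p$ is active. Just before that iteration, $K_j$ contains $v_{q,j-1}$ for all $q<p$, by *Lemma 1*(a). When $x_0=0$, the set $K_j$ is a subspace, so parts (b) and (c) give the two rules. Now apply *Lemma 2*.

For arbitrary initial points, use the vectors $(v_{p,j},1)\in\mathbb R^{d+1}$. Add a row $0$ whose entry in column $j-1$ is the initial $(z_j,1)$ and whose last entry is any nonzero vector. Mark all of row $0$. Since $K_j$ is affine and contains the initial $z_j$, this is a tower array with one extra marked row. ∎

### B. RANDOM ORDER

Random sampling is slow only at points where few models are inexact. The next proof shows that there are few such points.

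*Theorem 2:* Let *Assumption 1* hold with a common starting point, and let *Assumption 2* hold for every sequence of indices. Select the indices independently and uniformly. Then the expected number of iterations after which the iterate stays at $x^*$ is at most

$$dN\Big(1+\frac12+\dots+\frac1N\Big)\le dN(1+\ln N).$$

*Proof:* Take $x_0=0$. Let $w_t$ be the iterate at the $t$-th active iteration, and let $J_t=\{i:w_t\notin K_i\}$ just before that iteration. Inactive iterations change no model. The conditional expected wait for this iteration is therefore $N/|J_t|$. Once all models are exact at the iterate, it equals $x^*$ permanently.

We claim that, for every integer $n\ge1$,

$$\#\{t:|J_t|\le n\}\le dn.\tag{5}$$

Start with $W=\{0\}$. Just before each active iteration with $|J_t|\le n$, replace $W$ by $W+\mathbb Rw_t$. Consider

$$\Psi=\sum_{i=1}^N\big(\dim W-\dim(W\cap K_i)\big)\ge0,$$

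which is initially zero. Adjoining $w_t$ raises the $i$-th term by at most one, and only if $i\in J_t$. Since $W$ grows at most $d$ times, the total increase of $\Psi$ is at most $dn$. No update increases $\Psi$. Each iteration counted in (5) decreases it, because a vector of $W\setminus K_i$ enters $K_i$. This proves (5).

There are at most $dN$ active iterations. By (5), the $l$-th smallest of the numbers $|J_t|$ is at least $\lceil l/d\rceil$. Hence every run satisfies $\sum_tN/|J_t|\le dN\sum_{n=1}^N1/n$. Taking expectations completes the proof. ∎

## IV. CONSTRUCTION OF SLOW INSTANCES

### A. SCHEDULES

We build the errors $E_i$ from rank-one terms. Their directions are fixed in advance, and their weights are chosen pass by pass.

A *schedule* of height $h$ and length $L$ is a list of pairs $(a_j,p_j)$, $1\le j\le L$, with vectors $a_j$ and levels $p_j\in\{1,\dots,h\}$. A *state* is a pair $(G,v)$ with $G\succ0$ and $v\ne0$. A *$p$-traversal* starts from a state and reads the list in order.

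- If $p_j<p$, nothing happens.
- If $p_j>p$, the current vector must satisfy $a_j^Tv=0$, and nothing happens.
- If $p_j=p$, it must satisfy $a_j^Tv\ne0$. We choose a real weight $t_j$ and replace the state by $\big(G+t_ja_ja_j^T,\ (G+t_ja_ja_j^T)^{-1}Gv\big)$.

The *increment* of the traversal is $D=\sum_{p_j=p}t_ja_ja_j^T$, and its *cost* is $\sum_{p_j=p}|t_j|\|a_j\|^2$. Since $Gv$ is conserved, the final vector $v'$ satisfies

$$v'-u=(G+D)^{-1}\big(G(v-u)-Du\big)\quad\text{for every }u.\tag{6}$$

We shall use two rules repeatedly.

*Scaling.* Multiplying $v$ by a nonzero scalar does not affect which weights are allowed.

*Projection.* Suppose that all $a_j$ lie in a subspace $F$ with orthogonal projection $\pi$. Define $\bar G$ on $F$ by $\bar G^{-1}=\pi G^{-1}|_F$. If $G\in\mathcal G_\gamma$, then $\bar G\in\mathcal G_\gamma$. By the Sherman–Morrison formula, one replacement is

$$G^{-1}\leftarrow G^{-1}-\frac{t\,G^{-1}aa^TG^{-1}}{1+t\,a^TG^{-1}a},\qquad v\leftarrow v-\frac{t\,(a^Tv)\,G^{-1}a}{1+t\,a^TG^{-1}a}.\tag{7}$$

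Projecting (7) gives the same formulas for $(\bar G,\pi v)$. Thus a traversal in $F$ from $(\bar G,\pi v)$ is also a traversal from $(G,v)$, with the same increment.

Call a schedule *$\varepsilon$-closing* if there are nonparallel vectors $e,u$ with the following property. From every $(G,e)$ with $G\in\mathcal G_2$, each level $p$ has a traversal of cost below $\varepsilon$. It ends on a multiple of $e$ if $p<h$, and on a multiple of $u$ if $p=h$.

*Lemma 3:* Suppose that for every $\varepsilon>0$ there is an $\varepsilon$-closing schedule in $\mathbb R^{d_0}$ of height $h$ and length less than $N$. Let $d\ge nd_0$ and $0<\omega<1/2$. Then there is a cyclic run satisfying *Assumptions 1* and *2*, with $x_0=0$, $B_i^0=I$ and $\|A_i-I\|\le\omega$, in which none of the first $nhN$ iterates equals $x^*$.

If $n=1$, each $A_i-I$ has rank at most one. If the traversals use weights of one sign $\sigma$, we can also ensure $\sigma(A_i-I)\succeq0$.

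*Proof:* Take $\varepsilon=\omega/(Nn(h+1))$. Use $n$ orthogonal blocks of dimension $d_0$, and write $a^{(\nu)}$ for the copy of $a$ in block $\nu$. Choose $c\perp e$ with $c^Tu\ne0$. Put $c_\nu=c^{(\nu)}+e^{(\nu+1)}$, where $e^{(n+1)}=0$. Set $b_i=e^{(1)}$ for all $i$, and

$$A_j=I+N\sum_{\nu=1}^nt_{j\nu}\,a_j^{(\nu)}a_j^{(\nu)T}\quad(j\le L),\qquad A_N=I+N\sum_{\nu=1}^n\tau_\nu c_\nu c_\nu^T.$$

The remaining $A_j$ equal $I$. Choose $\tau_\nu$ of either desired sign with $0<|\tau_\nu|\|c_\nu\|^2<\varepsilon$. The $t_{j\nu}$ will come from $nh$ traversals, each of cost below $\varepsilon$. Hence $\|A_i-I\|\le\omega$.

By (3), $x=G^{-1}e^{(1)}$ with $G=\frac1N\sum_iB_i$. If every remaining rank-one term of $E_j$ annihilates $x$, iteration $j$ is inactive. If exactly one term does not, the update is well defined and transfers that term to $B_j$. This changes $(G,x)$ as in (7) and keeps $G$ in $\mathcal G_2$.

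Divide the run into $n$ phases of $h$ passes. At the start of phase $\nu$, we maintain three conditions:

- Exactly the terms with index below $\nu$ have been transferred.
- $G-I$ and $x$ are supported on the first $\nu$ blocks.
- Block $\nu$ of $x$ is a nonzero multiple of $e$.

These conditions hold for $\nu=1$. In pass $p$ of phase $\nu$, take the weights $t_{j\nu}$ with $p_j=p$ from the closing $p$-traversal for the state projected on block $\nu$. This state depends only on weights already chosen. Terms of later phases annihilate $x$ because of their support. Terms of higher level in the present phase annihilate it when visited, by the traversal rules. The pass therefore reproduces the traversal.

At iteration $N$ of the pass, $c_\nu^Tx=0$ if $p<h$, whereas $c_\nu^Tx\ne0$ if $p=h$. The term $c_\nu c_\nu^T$ is thus transferred at the very end of the phase. For $\nu<n$, formula (7) then puts a nonzero multiple of $e$ in block $\nu+1$. This completes the induction.

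After iteration $nhN$, all terms have been transferred and the iterate is $x^*$. By (7), $x^*$ depends injectively on $\tau_n$, while the earlier iterates do not depend on $\tau_n$. It remains to avoid finitely many values of $\tau_n$. ∎

### B. THE WORST-CASE NUMBER OF PASSES

Fix a vector $e\ne0$, a number $\gamma\ge1$ and a cost bound $\varepsilon>0$. For a radius $0<\rho<\|e\|$, consider all data

$$G\in\mathcal G_\gamma,\qquad\|v-e\|<\rho,\qquad\|u-e\|<\rho,\qquad\|w\|<\rho.$$

A schedule *aims* at $e$ if, for some $\rho$ and all such data, every level has a traversal from $(G,v)$ of cost below $\varepsilon$ that ends on a multiple of $u$. It *steers* at $e$ if the same holds with the final requirement $Du=w$ instead.

Let $L_a(h,d)$ and $L_s(h,d)$ be the least bounds on the length for which aiming and steering schedules of height $h$ exist in $\mathbb R^d$ for all $e,\gamma,\varepsilon$. Steering is useful because its requirement is linear in the weights. An error made early in a traversal can therefore be cancelled exactly later.

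*Lemma 4:* We have $L_a\le L_s$ and $L_s(1,d)\le d$. For $d\ge2$,

$$L_a(h_1+h_2,d)\le2L_a(h_1,d)+L_s(h_2,d-1),\tag{8}$$

$$L_s(h_1+h_2,d)\le L_s(h_1,d)+2L_a(h_1,d)+2L_s(h_2,d-1).\tag{9}$$

For $d>2k$,

$$L_s(kh,d)\le4k\max_{d-k<d'\le d}L_s(h,d').\tag{10}$$

*Proof:* We may assume $\varepsilon\le1/(2\gamma)$, so that all matrices stay in $\mathcal G_{2\gamma}$. Sub-schedules are chosen for $2\gamma$, with cost bounds summing to at most $\varepsilon$. The final radius $\rho$ is always chosen last, and constants in $O(\rho)$ may depend on all earlier choices.

By (6), steering with $w=G(v-u)$ ends at $u$. Hence $L_a\le L_s$.

For height one, take a basis $a_1,\dots,a_d$ with $a_j^Te\ne0$. The equation $w=\sum_jt_j(a_j^Tu)a_j$ has a solution with $t_j=O(\rho)$. The current vector stays within $O(\rho)$ of $e$, so $a_j^Tv\ne0$ throughout.

*Proof of (8).* Let $\Sigma$ aim at $e$ with height $h_1$. In its ball choose $P$, not parallel to $e$, such that $P^TGe\ge\|e\|^2/(2\gamma)$ for all $G\in\mathcal G_\gamma$. Let $\Sigma'$ steer in $P^\perp$ at the projection of $e$, with height $h_2$. Raise its levels by $h_1$, and form the concatenation $\Sigma\,\Sigma'\,\Sigma$.

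A level $p\le h_1$ uses the first $\Sigma$ to reach the line of $P$. All vectors of $\Sigma'$ are orthogonal to this line. The second $\Sigma$ then takes it to the line of $u$.

A level $p>h_1$ ignores both copies of $\Sigma$. Put

$$\lambda=\frac{P^TGu}{P^TGv}=1+O(\rho),\qquad w=\lambda Gv-Gu.$$

Then $w\in P^\perp$ and $w=O(\rho)$, so $\Sigma'$ achieves $Du=w$. This gives $(G+D)u=\lambda Gv$, and the final vector is $u/\lambda$.

*Proof of (9).* Let $\Sigma_0$ steer at $e$ with height $h_1$ and radius $\rho_0$. Let $\Sigma$ aim at $e$ with height $h_1$, radius at most $\rho_0$, and cost below $\rho_0/(8\|e\|)$. In its ball choose $P_1,P_2$ such that $e,P_1,P_2$ are pairwise nonparallel. Let $\Sigma_i$ steer in $P_i^\perp$ at the projection of $e$, with height $h_2$ and levels raised by $h_1$. Form

$$\Sigma\,\Sigma_1\,\Sigma\,\Sigma_2\,\Sigma_0.$$

A level $p\le h_1$ visits the lines of $P_1$ and $P_2$. Its increment $D'$ up to that point satisfies $\|D'u\|<\rho_0/2$. For $\rho\le\rho_0/2$, the schedule $\Sigma_0$ supplies the remainder $w-D'u$.

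For $p>h_1$, use $P_1^\perp+P_2^\perp=\mathbb R^d$ to write $w=w_1+w_2$, with $w_i\perp P_i$ and $w_i=O(\rho)$. Then $\Sigma_1$ supplies $w_1$. By (6), the current vector is still $e+O(\rho)$, so $\Sigma_2$ supplies $w_2$.

*Proof of (10).* Start with $S_0=\{0\}$. Given a subspace $S_{i-1}$ not containing $e$, let $\bar e$ be the projection of $e$ on $S_{i-1}^\perp$. In $S_{i-1}^\perp$, choose a schedule $\Sigma_i'$ of height $h$ that steers at $\bar e$, with radius $\rho_i$. Then choose a schedule $\Sigma_i$ of height $h$ that aims at $\bar e$, with radius at most $\rho_i$ and cost below $\rho_i/(4\|\bar e\|)$. In its ball choose $P_i$ not parallel to $\bar e$, and set $S_i=S_{i-1}+\mathbb RP_i$. Thus $e\notin S_i$.

Raise the levels of $\Sigma_i$ and $\Sigma_i'$ by $(i-1)h$, and form

$$\Gamma=\Sigma_1\cdots\Sigma_k\,\Sigma_k'\cdots\Sigma_1'.$$

A level in the $i$-th group uses $\Sigma_i$ to bring its vector into $S_i$. Every schedule vector between $\Sigma_i$ and $\Sigma_i'$ lies in $S_i^\perp$, as required. The level then uses $\Sigma_i'$ to supply the remainder, as in the proof of (9). Hence every level of $\Gamma$ can achieve $Du=w$ for every sufficiently small $w\in S_k^\perp$.

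The projection of $S_k$ on $e^\perp$ is injective, and $\dim e^\perp\ge2k$. There is therefore an orthogonal map $Q$ fixing $e$ such that $S_k\cap QS_k=\{0\}$. Consequently $S_k^\perp+(QS_k)^\perp=\mathbb R^d$. Split $w$ accordingly, and follow $\Gamma$ by its image under $Q$. By (6), the vector between the two copies is $e+O(\rho)$, so the concatenation steers. ∎

Combining the two lemmas gives the main result.

*Theorem 3:* As $N\to\infty$, the following statements hold.

(a) For fixed $d\ge2$,

$$T(N,d)=\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big)\frac{(\log_2N)^{d-1}}{(d-1)!}.$$

(b) If $d/\log N\to\infty$, then $T(N,d)=dN^{1-o(1)}$. If $d/\log N\to0$, then $T(N,d)=N^{o(1)}$.

For any $\omega\in(0,1/2)$, the lower bounds are attained with $B_i^0=I$ and $\|A_i-I\|\le\omega$.

*Proof:* In dimension at least two, a schedule that aims with $\gamma=2$ is closing. Thus *Lemma 3* applies whenever $L_a(h,d_0)<N$.

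(a) Let $h_{d,m}=\binom{m+d-1}{d-1}$. Then $h_{d,m}=h_{d,m-1}+h_{d-1,m}$ and $h_{d,0}=h_{1,m}=1$. Write $\alpha_{d,m}=L_a(h_{d,m},d)$ and $\beta_{d,m}=L_s(h_{d,m},d)$. By (8) and (9),

$$\alpha_{d,m}\le2\alpha_{d,m-1}+\beta_{d-1,m},\qquad\beta_{d,m}\le\beta_{d,m-1}+2\alpha_{d,m-1}+2\beta_{d-1,m}.$$

Suppose that $\beta_{d-1,m}=O(2^mm^{d-2})$, which is true for $d=2$. The first inequality gives $\alpha_{d,m}=O(2^mm^{d-1})$, and the second gives the same bound for $\beta_{d,m}$. By induction these bounds hold for every $d$.

We can therefore take $m=\log_2N-O(\log\log N)$ with $\alpha_{d,m}<N$. *Lemma 3* gives $T(N,d)\ge h_{d,m}$, and *Theorem 1* gives the matching upper bound.

(b) Fix $k\ge2$. Induction on $m$ with (10) yields

$$L_s(k^m,d')\le(4k)^md'\qquad\text{for }d'>(m+1)k.$$

Let $m$ be the largest integer with $(4k)^m(m+2)k<N$, and put $d_0=(m+2)k=O(\log N)$. If $d/\log N\to\infty$, then *Lemma 3* gives

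$$T(N,d)\ge\lfloor d/d_0\rfloor k^m\ge d\,N^{\log k/\log(4k)-o(1)}.$$

Since $k$ is arbitrary and $T(N,d)\le Nd$, the first claim follows. If $d=o(\log N)$, then $U(N,d)\le d\,(3\lceil\log_2N\rceil/d)^d=N^{o(1)}$. ∎

*Remark.* With $n=1$, the initial errors have rank at most one, so no order causes a breakdown. Hence, for each fixed $\delta>0$ and all large $N$, there is an instance of dimension $O(\log N)$ on which the cyclic order needs at least $N^{1-\delta}$ passes. On the same instance, random sampling needs $O(\log^2N)$ passes in expectation.

### C. ERRORS OF ONE SIGN

The preceding construction allows weights of both signs. A negative weight would activate a safeguard of ICuREG-SR1. We now show that one sign suffices for the order of growth in fixed dimension.

Fix $\sigma\in\{1,-1\}$ and an orthonormal basis $e,e_1,\dots,e_{d-1}$. Consider a sequence of schedules with a common height and length, together with positive scales $\xi_p,\mu_p$ for each level. The sequence index is suppressed, and asymptotic notation in the next definition and lemma refers to it. We require

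$$\xi_p^2=o(\mu_p),\qquad\mu_p=o(\xi_p).\tag{11}$$

The sequence is *$\sigma$-steering* if, for each $p$ and $\gamma$ and all sequences of data

$$G\in\mathcal G_\gamma,\quad v=e+O(\xi_p),\quad u=e+O(\xi_p),\quad w=O(\xi_p),\quad\sigma e^Tw=\Theta(\mu_p),\tag{12}$$

there are eventually $p$-traversals with weights of sign $\sigma$, cost $o(1)$ and $Du=w$. Let $L_\sigma(h,d)$ be the least length of such a sequence of height $h$.

Such a sequence can also reach prescribed lines. Given $P=e+O(\xi_p)$ and $\sigma\kappa=\Theta(\mu_p)$, set

$$\lambda=\frac{e^TGP+\kappa}{e^TGv}=1+O(\xi_p),\qquad w'=\lambda Gv-GP.$$

Then $w'=O(\xi_p)$ and $e^Tw'=\kappa$. A traversal with $DP=w'$ therefore exists, and it ends at $P/\lambda=e+O(\xi_p)$. For any $u=e+O(\xi_p)$, including $u=e$, it satisfies

$$Du=O(\xi_p),\qquad e^TDu=\kappa+(De)^T(u-P)=\kappa+O(\xi_p^2).\tag{13}$$

*Lemma 5:* For $d\ge2$, we have $L_\sigma(1,d)\le2(d-1)$. Moreover, $L_\sigma(h_1+1,2)\le3L_\sigma(h_1,2)+2$, and for $d\ge3$,

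$$L_\sigma(h_1+h_2,d)\le3L_\sigma(h_1,d)+2L_\sigma(h_2,d-1).$$

*Proof:* For height one, take any positive sequence $\eta\to0$. Use the vectors $a_{i\pm}=\eta e\pm e_i$ and the scales $\xi_1=\eta^2$, $\mu_1=\eta^{5/2}$. The weights

$$t_{i\pm}=\frac1{a_{i\pm}^Tu}\Big(\frac{e^Tw}{2(d-1)\eta}\pm\frac{e_i^Tw}2\Big)$$

give $Du=w$ and satisfy $\sigma t_{i\pm}=\Theta(\eta^{1/2})$. By (7), each replacement moves $v$ by $O(\eta^{3/2})$. Thus $a_{i\pm}^Tv=\eta+O(\eta^{3/2})\ne0$ throughout.

For the recursions, let $\Sigma$ be $\sigma$-steering of height $h_1$, and put $R=\min_p\xi_p$. We use

$$\Sigma\,\Sigma_1\,\Sigma\,\Sigma_2\,\Sigma,$$

where $\Sigma_i$ has levels above $h_1$ and vectors orthogonal to some $P_i=e+O(R)$. A level $p\le h_1$ keeps its scales. It reaches the lines of $P_1$ and $P_2$ as above, each time with $\kappa=e^Tw/4$. By (11) and (13), the remaining part of $w$ still satisfies (12), and the last $\Sigma$ supplies it.

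If $d=2$, take $P_1=e-Re_1$ and $P_2=e+Re_1$. Let $\Sigma_1$ and $\Sigma_2$ consist of the single vectors $Re+e_1$ and $Re-e_1$. The new level is then the height-one case with $\eta=R$.

If $d\ge3$, take $P_i=e+Re_i$. The projection of $e$ on $P_i^\perp$ is $\bar R\bar e_i$, where $\|\bar e_i\|=1$ and $\bar R=R/\sqrt{1+R^2}$. Take a $\sigma$-steering sequence of height $h_2$ in dimension $d-1$. Let $\Sigma_i$ be its isometric copy in $P_i^\perp$ with base vector $\bar e_i$, and raise its levels by $h_1$. A level with old scales $\xi',\mu'$ receives the scales $R\xi',R^2\mu'$, which satisfy (11).

Given data (12) for this level, put $\kappa=e^Tw$ and

$$w_1=\frac\kappa2e-\frac\kappa{2R}e_1+\Big(e_2^Tw+\frac\kappa{2R}\Big)e_2,\qquad w_2=w-w_1.$$

Then $w_i\perp P_i$, $w_i=O(R\xi')$ and $e^Tw_i=\kappa/2$. Project $v,u,w_i$ on $P_i^\perp$ and divide them by $\bar R$. The resulting data satisfy (12) for $\xi',\mu'$, because $\bar e_i^Tw_i/\bar R=\kappa/(2\bar R^2)$. Hence $\Sigma_1$ supplies $w_1$. By (6), the vector is still $e+O(R\xi')$, so $\Sigma_2$ supplies $w_2$. ∎

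*Theorem 4:* Fix $d\ge2$, $\sigma\in\{1,-1\}$ and $\omega\in(0,1/2)$. Consider quadratic instances with $x_0=0$, $B_i^0=I$ and $A_i=I+\sigma a_ia_i^T$, where $\|a_i\|^2\le\omega$. As $N\to\infty$, their worst-case number of active cyclic passes lies between

$$(1-o(1))\frac{(\log_3N)^{d-1}}{(d-1)!}\qquad\text{and}\qquad(1+o(1))\frac{(\log_2N)^{d-1}}{(d-1)!}.$$

*Proof:* In a $\sigma$-steering sequence of height $h$, start from $v=e$. Reach the line of $P=e$ at levels $p<h$, and the line of $P=e+\xi_he_1$ at level $h$. For each $\varepsilon$, this is eventually possible at cost below $\varepsilon$ for all $G\in\mathcal G_2$. Otherwise, the exceptional matrices would form a sequence contradicting the definition. The schedules are therefore eventually $\varepsilon$-closing.

*Lemma 5* and induction give $L_\sigma(h_{d,m},d)=O(3^mm^{d-2})$. Apply *Lemma 3* with $n=1$ and $m=\log_3N-O(\log\log N)$. The upper bound is *Theorem 1*. ∎

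*Remark.* Let $\sigma=1$. By (3), the run depends on the $b_i$ only through their sum, and the level-one vectors span $\mathbb R^d$. With suitable responses $\zeta_i$, the same run is therefore produced by the ridge regression problem

$$f_i(x)=\tfrac12\|x\|^2+\tfrac12(a_i^Tx-\zeta_i)^2.$$

Every active iteration has $r^Ts>0$. Hence ICuREG-SR1 performs this run as well, provided that $\epsilon_0$ is below a positive threshold depending on the instance.

## V. CONVERGENCE OF INCREMENTAL CUREG-SR1

We now allow general functions and the cubic correction. In Algorithm 1, let

$$r=\nabla f_i(x)-\nabla f_i(z_i)+\frac{M_k}2\|s\|s-B_is,\tag{14}$$

where $M_k=0$ for an ordinary update. The following conditions are incremental counterparts of those used in [1, Section III]. In particular, boundedness of $M_k$ is a hypothesis, as it is in [1, Lemma 3].

*Assumption 3:* Each $f_i$ is twice continuously differentiable near $x^*$, $\nabla f(x^*)=0$, $\nabla^2f(x^*)$ is nonsingular, and $x_k\to x^*$.

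*Assumption 4:* The parameters $M_k$, the matrices $B_i$ and the inverses $(\sum_iB_i)^{-1}$ are bounded. No update is skipped, and (14) always satisfies $|r^Ts|\ge\epsilon_0\|r\|\|s\|$ for a fixed $\epsilon_0>0$.

*Theorem 5:* Let *Assumptions 3* and *4* hold for the cyclic order. Let $\delta_p=\max_i\|z_i-x^*\|$ at the start of pass $p$, and put $q=U(N,d+1)$. Then

$$\delta_{p+q}\le\alpha_p\delta_p,\qquad\text{where }\alpha_p\to0.$$

*Proof:* If some $\delta_p$ is zero, the iterate stays at $x^*$. Otherwise, suppose that $\delta_{p+q}\ge c\,\delta_p$ for some $c>0$ and infinitely many $p$. Translate so that $x^*=0$, and put $A_i=\nabla^2f_i(0)$. Since $\sum_i\nabla f_i(0)=0$, each iterate satisfies

$$\sum_i\big(A_iz_i+B_i(x-z_i)\big)=o\big(\max_i\|z_i\|\big).\tag{15}$$

By *Assumption 4*, all points in passes $p,\dots,p+q-1$ are $O(\delta_p)$, as is the next iterate. Divide them by $\delta_p$, and pass to a subsequence on which these points and the matrices converge. We may also assume, for each of the $qN$ iterations, that either $s=0$ throughout the subsequence or $s/\|s\|$ converges to some $u$.

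By (15), each limiting iterate is the unique zero of the summed model gradients of the quadratics $\frac12w^TA_iw$. We check that every limiting iteration has properties (a)–(c) of *Lemma 1*.

If $s=0$ throughout, nothing changes. Otherwise, let $E$ be the limit of $A_i-B_i$. Since $M_k$ is bounded, (14) gives $r/\|s\|\to Eu$. There are two cases.

*Case I:* $Eu=0$. The update has norm at most $\|r\|/(\epsilon_0\|s\|)$, which tends to zero. In the limit $x\in K_i$, and the model is unchanged.

*Case II:* $Eu\ne0$. The denominator condition gives $u^TEu\ne0$, so

$$E^+=E-\frac{Euu^TE}{u^TEu}.$$

If the limiting step is nonzero, it is a multiple of $u$, and this is an iteration of Algorithm 1 without breakdown. If it is zero, then $x=z_i\in K_i$. In that event $\ker E^+\supseteq\ker E$ and $g_i^+(x)=g_i(x)$, so $K_i^+\supseteq K_i$ and $x^+=x$.

The proof of *Theorem 1* uses only these three properties. At least one of the $q$ limiting passes is therefore inactive. From the end of that pass onward, all limiting $z_i$ equal zero. This contradicts $\delta_{p+q}/\delta_p\ge c$. ∎

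For $N=1$, the period is $q=d+1$, as in [3]. For fixed $d$, it is $O((\log N)^d)$ passes.

## VI. NUMERICAL EXAMPLE

The delay is already visible in an example that can be checked by hand. Take $d=2$, $N=5$, $x_0=0$, $B_j^0=I$, $b_j=(1,0)^T$ and

$$A_j=I+5a_ja_j^T,\qquad a_j=(-\eta_j,1)^T,\qquad(\eta_1,\dots,\eta_5)=(0,6,3,6,4).$$

Let $S$ be the set of functions whose matrices have been updated. By (3), the ratio of the second coordinate of the iterate to the first is $\sum_{j\in S}\eta_j/(1+|S|)$. A visit to $j\notin S$ is active exactly when this ratio differs from $\eta_j$.

TABLE 1: The coordinate ratio at each visit. Active iterations are in bold.

| Pass | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|
| 1 | 0 | **0** | 3 | **3** | 4 |
| 2 | **4** | 3 | 3 | 3 | **3** |
| 3 | 16/5 | 16/5 | **16/5** | 19/6 | 19/6 |

The third function is visited twice on the line where its model is exact. Three passes are thus needed, although $d=2$ and every initial error has rank one.

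## VII. CONCLUSION

The $d$-update termination of SR1 does not become $d$-pass termination in the incremental method. On quadratics with a common starting point, and without skipping or breakdown, the cyclic worst case is asymptotic to $(\log_2N)^{d-1}/(d-1)!$ for fixed $d\ge2$. It is $dN^{1-o(1)}$ when $d/\log N\to\infty$. Independent uniform sampling needs at most $d(1+\ln N)$ passes in expectation.

These results concern exact termination. The slow instances rely on exact orthogonality and very small moves, so they give no lower bound for reaching a fixed tolerance. We have not determined the exponent when $d$ is proportional to $\log N$, the leading constant for errors of one sign, or whether the bound for random sampling is optimal in both $d$ and $N$.
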